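# Distributed Differential Privacy via Any Primitive: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The shuffled model overcomes the accuracy limits of local differential privacy by giving users one simple primitive, an anonymous channel. Cheu, Smith, Ullman, Zeber and Zhilyaev asked which primitives are minimal for this purpose. We answer their question by classifying all finite primitives, of any arity, into three types according to the ranks of their likelihood matrices.

A primitive of the first type is no more useful than the interactive local model, up to polynomial factors on i.i.d. data. *Every other primitive*, however noisy, emulates a perfect shuffler in one round, with no setup and no computational assumptions. Primitives of the second type also share the shuffler's weakness under collusion: they need error $\Theta(\sqrt n)$ to count distinct elements. Every remaining deterministic primitive, such as the OR of two bits, emulates a trusted curator in one round against any passive coalition. Thus the local, shuffled and central models mark the three levels of a single classification.

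## 1 Introduction

A system for private data collection must decide what its users have to trust. In the *central model* of differential privacy [DMNS06] they trust a curator with their raw data. In the *local model* they trust nobody, and even a sum of $n$ bits then has error $\Omega(\sqrt n)$ [BNO08, CSS12].

The *shuffled model* [Bit+17, CSU+19, EFM+19] asks them to trust one fixed operation, which hides who sent which message. This restores central accuracy for sums, and each user still speaks only once. But shuffling is just one candidate operation. Cheu et al. [CSU+19, Section 1.1] posed the broader problem of finding simple, and ideally minimal, primitives that support accurate private analysis.

One might expect a continuum of answers. Consider a switch that swaps two users' bits with probability $0.01$, or a channel on which two transmissions interfere slightly. These seem to lie somewhere between the local and shuffled models. Similarly, one might expect many primitives between the shuffler and the curator.

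We show that there are sharp gaps instead. Our contributions are as follows.

- **Nothing lies between the local and shuffled models.** If all likelihood matrices of a primitive have rank at most one, then private protocols that use it can be simulated in the local model. Otherwise, polynomially many parallel calls to it emulate a perfect shuffler. So the shuffler is minimal in a strong sense: any primitive that sums bits with error $o(\sqrt n)$ can run every shuffled protocol.

- **A deterministic primitive that beats the shuffler at counting distinct elements is a trusted curator.** If all likelihood matrices are block diagonal with rank-one blocks, then the error is $\Omega(\sqrt n)$ when half the users collude, as it is for the shuffler. Every other deterministic primitive runs every central mechanism in one round, however many users passively collude with the analyzer.

Our protocols are non-interactive, while our lower bounds allow arbitrary interaction.

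### 1.1 Background and Related Work

**The Power of the Shuffler.** A shuffler implements secure addition [IKOS06], which gives optimal private sums [BBGN20]. With two rounds and an honest majority it implements any computation [BHNS20]. One-round protocols that tolerate large coalitions are much weaker than the central model, both for distinct elements [BCJM21] and for selection [CU21].

**Weaker Shufflers.** Particular relaxations of the shuffler remain useful. Differentially oblivious shufflers amplify privacy [GKLX22]. Shufflers whose permutation is suitably close to uniform support optimal summation [GKM+23]. Those protocols are far more efficient than ours, but each relies on the form of its primitive.

**Completeness in Secure Computation.** Kilian [Kil91, Kil00] characterized the two-party primitives that yield oblivious transfer *with interaction*. His criterion is the one that defines our third type. Interaction also lets two parties turn conditional dependence into a secret key [Mau93, AC93]. In both settings the parties respond to what they have seen. Our users never receive a message.

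**Randomized Encodings.** Non-interactive reductions from general computations to quadratic ones were given for an honest majority in [ABT18], and for coalitions of up to two thirds of the parties in [AIKP22]. We need to start from an arbitrary gate of the third type and to handle all coalitions, so we give a direct construction. Its last step uses the cubic encodings of [IK02].

## 2 Overview of Results

**The Model.** A *primitive* is a randomized map $W:A_1\times\dots\times A_k\to Y$ between finite sets. We call its $k$ arguments *ports*. In a *call* to $W$, each port is assigned to a user, who feeds it a symbol, and the analyzer sees the output. A user may hold several ports and may also send ordinary messages. In a *one-round* protocol all calls are made in parallel. A protocol *$\eta$-realizes* a mechanism $F$ if, up to statistical error $\eta$, the analyzer learns $F(x)$ and nothing more, even with the inputs and coins of any coalition of users. Section 3 gives formal definitions.

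**The Three Types.** Split the ports into two nonempty sets $I$ and $I^c$, and fix an output $y$. The corresponding *likelihood matrix* is
$$W_{I,y}[a_I,a_{I^c}]=\Pr[W(a)=y].$$
A nonnegative matrix is *block rank one* if, after deleting zero rows and columns and reordering, it is block diagonal and each block is a positive matrix of rank one. We say that $W$ has

- **type L** if every likelihood matrix has rank at most one;
- **type S** if it is not of type L, but every likelihood matrix is block rank one;
- **type C** otherwise.

The map $(a,b)\mapsto(b,ab)$ on bits has type L. We regard the shuffler as returning the multiset of its inputs. It has type S, with one block for each possible multiset on the ports in $I$. Modular addition and the switch from the introduction also have type S. AND, OR, maximum and majority have type C.

### 2.1 Algorithmic Results

**Theorem 2.1.** *Let $W$ be any primitive not of type L. For all $n,m,\ell$ and $\eta>0$, a one-round protocol over $W$ $\eta$-realizes the shuffler for $n$ users who each send $m$ messages of $\ell$ bits. It makes $\mathrm{poly}(n,m,\ell,\log\frac1\eta)$ calls, each involving two users.*

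The constants depend on $W$. By Lemma 3.3 below, every shuffled protocol can therefore be run over $W$ with the same $\varepsilon$, against the same coalitions. Its output distribution and its $\delta$ change by an arbitrarily small amount.

**Theorem 2.2.** *Let $W$ be a deterministic primitive of type C. For every finite $n$-user mechanism $F$ and every $\eta>0$, a one-round protocol over $W$ $\eta$-realizes $F$. If $F$ is computed from the inputs and uniform bits by Boolean formulas of total size $s$, the protocol makes $\mathrm{poly}(n,s,\log\frac1\eta)$ calls.*

When no user colludes with the analyzer, as in the basic definition of [CSU+19], types S and C merge.

**Corollary 2.3.** *Against the analyzer alone, every primitive not of type L realizes every finite mechanism in one round, with arbitrarily small error.*

**Intuition.** If a likelihood matrix has rank at least two, the output says more about a pair of independent inputs than the sum of what it says about each. We give two users codebooks whose rates fit inside this gap. A codeword from either user looks like noise, but two codewords together are detectable. This is a private AND, and from it we build addition and shuffling. That AND is not private against the two users themselves. A deterministic primitive of type C contains one that is.

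### 2.2 Negative Results

**Theorem 2.4.** *Let $\Pi$ be an $n$-user protocol, possibly interactive, over any primitives of type L. Suppose its transcript is $(\varepsilon,\delta)$-differentially private, with $0<\varepsilon\le1$.*

1. *If $\Pi$ estimates a sum of bits, its worst-case mean squared error is at least $(1-3\delta)e^{-\varepsilon}n/8$.*
2. *Let $\mathcal X$ be the data universe, $\beta\in(0,1)$, and $\delta\le\beta/4n$. There is a sequentially interactive $(\varepsilon,0)$-private local protocol with $\mathrm{poly}(n,\log|\mathcal X|,\frac1\beta,\frac1\varepsilon)$ users that has the following property. Given i.i.d. data from any distribution $Q$, its output is within statistical distance $\beta$ of the transcript of $\Pi$ on $Q^n$.*

**Theorem 2.5.** *Let $n$ be even and $\delta\le1/200$. Let $\Pi$ be a protocol, possibly interactive, over any primitives of types L and S. Suppose it is $(\varepsilon,\delta)$-private against every coalition of $n/2$ users. If it estimates the number of distinct elements of $x\in[n]^n$, its worst-case mean squared error is $\Omega(e^{-2\varepsilon}n)$.*

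Two benchmark problems therefore tell the types apart.

| Primitive | Sum of bits | Distinct elements | Emulates in one round |
|---|---|---|---|
| Type L | $\Theta(\sqrt n)$ | $\Omega(\sqrt n)$ | local randomizers |
| Type S | $O(1)$ | $\Theta(\sqrt n)$ | the shuffler |
| Type C, deterministic | $O(1)$ | $O(1)$ | a trusted curator |

*Table 1: Optimal root mean squared error for $\varepsilon=1$ and $0<\delta\le1/200$, against passive coalitions of at most $n/2$ users.*

**Scope.** The classification does not limit the number of calls. Such limits give further models, like the one-message model of [CSU+19]. We also do not claim that all primitives of one type are interchangeable. Theorem 2.1 gives privacy even against users who deviate from the protocol. Theorem 2.2 covers only passive coalitions, and it fails for some randomized primitives (Section 5.4).

### 2.3 Comparison to [BEGI25]

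The closest result is due to Bitansky, Erabelli, Garg and Ishai [BEGI25]. Building on [HIKR23], they prove that the shuffler computes every function in one round with statistical security against the analyzer. This is Corollary 2.3 for the shuffler, and the corollary also follows by combining their theorem with Theorem 2.1.

Our results go further in two directions. First, they determine exactly which primitives have this power. Second, they determine exactly which deterministic primitives keep the full privacy of a curator under passive collusion. The shuffler is not among the latter.

## 3 Model and Preliminaries

All sets are finite, and logarithms are natural. Two distributions are *$\eta$-close* if their statistical distance $d_{\mathrm{TV}}$ is at most $\eta$. A *sharing* of a group element is a uniformly random tuple of a given length with that sum.

### 3.1 Differential Privacy over a Primitive

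User $i$ has an input $x_i$ and independent private coins $r_i$. A protocol is a bounded sequence of calls. An ordinary message is a call to the one-port identity map, which is always available. The *transcript* $\tau$ consists of any public coins and all outputs of calls.

In an *interactive* protocol, the public coins and earlier outputs determine the next primitive and the assignment of its ports. The symbols fed by user $i$ are a function of the same information, $x_i$ and $r_i$. In a *one-round* protocol nothing depends on earlier outputs.

The *view* of a coalition $T\subseteq[n]$ is $V_T(x)=(\tau,x_T,r_T)$. Users outside $T$ are *honest*. The case $T=\emptyset$ is the analyzer alone.

**Definition 3.1.** A protocol is *$(\varepsilon,\delta)$-private against $T$* if, for all $x,x'$ that differ at one honest user and all events $E$,
$$\Pr[V_T(x)\in E]\le e^\varepsilon\Pr[V_T(x')\in E]+\delta.$$

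For the shuffler this matches the robust privacy of [BCJM21], because a coalition can subtract its own messages.

### 3.2 Realizing One Primitive from Another

**Definition 3.2.** A one-round protocol *$\eta$-realizes* $F$ if there are a decoder $D$ and randomized simulators $\mathrm{Sim}_T$ such that, for every $T$ and $x$,
$$(D(\tau),V_T(x))\quad\text{is $\eta$-close to}\quad(z,\mathrm{Sim}_T(x_T,z)),\qquad z\sim F(x).$$
It does so *weakly* if this is required only for $T=\emptyset$.

We use the following standard facts, proved in Appendix A.

**Lemma 3.3.**

- **(a) Testing.** *Let $F$ be deterministic. Suppose that the decoder errs with probability at most $\eta_1$ on each input. Suppose also that $V_T(x)$ and $V_T(x')$ are $\eta_2$-close whenever $x_T=x'_T$ and $F(x)=F(x')$. Then the protocol $(\eta_1+\eta_2)$-realizes $F$.*
- **(b) Composition.** *Replace $t$ calls of a one-round protocol by $\eta'$-realizations. Then each new view is $t\eta'$-close to a randomized function of the old view. If the old protocol $\eta$-realizes $F$, the new one $(\eta+t\eta')$-realizes $F$.*
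- **(c) Coins.** *If $F(x)=f(x,r)$ for a uniform bit string $r$, then one call to $(x_i,r_i)_{i\le n}\mapsto f(x,\bigoplus_i r_i)$ with uniform $r_i$ $0$-realizes $F$.*
- **(d) Privacy.** *A mechanism that on every input is $\eta$-close to a post-processing of an $(\varepsilon,\delta)$-private mechanism is $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-private.*

*Parts (a) and (b) also hold for weak realizations, with $T=\emptyset$ throughout.*

## 4 A Protocol for Shuffling

This section proves Theorem 2.1. We construct a weak AND, then addition for two users, and finally the shuffler.

### 4.1 A Weak AND

Fix a split of the ports for which some likelihood matrix has rank at least two. Give one side to Alice and the other to Bob, so that $W:A\times B\to Y$.

Let $\mathbf a,\mathbf b$ be independent and uniform, and let $\mathbf y=W(\mathbf a,\mathbf b)$ have law $p$. Conditioned on $\mathbf y=y$, the law of $(\mathbf a,\mathbf b)$ is proportional to the likelihood matrix of $y$. For some $y$ it is therefore not a product distribution. By the chain rule for mutual information,
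$$3\gamma:=I(\mathbf a,\mathbf b;\mathbf y)-I(\mathbf a;\mathbf y)-I(\mathbf b;\mathbf y)=I(\mathbf a;\mathbf b\mid\mathbf y)>0.$$
Write $J=I(\mathbf a,\mathbf b;\mathbf y)$.

> **Algorithm 1: Weak AND.**
> Fix public lists $C_A$ of $\lceil e^{N(I(\mathbf a;\mathbf y)+\gamma)}\rceil$ strings in $A^N$ and $C_B$ of $\lceil e^{N(I(\mathbf b;\mathbf y)+\gamma)}\rceil$ strings in $B^N$.
> 1. Alice picks a uniform entry of $C_A$ if her bit is $1$, and a uniform string in $A^N$ otherwise. Bob does the same with $C_B$ and $B^N$.
> 2. They feed their strings into $N$ calls to $W$.
> 3. The decoder returns $1$ if the output lies in
> $$E=\{y\in Y^N:\ W^N(y\mid a,b)\ge e^{N(J-\gamma/2)}p^N(y)\text{ for some }a\in C_A,\ b\in C_B\}.$$

The analysis uses the soft covering lemma [Wyn75, HV93]. See [Ste98] for its theory with several senders. Appendix B contains a proof.

**Lemma 4.1.** *Let a finite channel map a uniform $\mathbf a$ to $\mathbf y\sim p$, and let $\gamma>0$. Draw $K\ge e^{N(I(\mathbf a;\mathbf y)+\gamma)}$ independent uniform strings of length $N$. Let $\mu$ be the output law when a uniformly chosen one is sent. Then $\mathbb E\,d_{\mathrm{TV}}(\mu,p^N)\le e^{-\Omega(N)}$.*

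**Claim 4.2.** *For some $N=O(\log\frac1\eta)$ and some lists, Algorithm 1 weakly $\eta$-realizes AND.*

*Proof.* Choose all list entries independently and uniformly. Let $\mu_{uv}$ be the law of the transcript on input bits $u,v$.

We have $\mu_{00}=p^N$. When Bob's string is uniform, Alice's string passes through $N$ independent copies of the channel $\mathbf a\to\mathbf y$. Lemma 4.1 gives $\mathbb E\,d_{\mathrm{TV}}(\mu_{10},p^N)\le e^{-\Omega(N)}$, and the same holds for $\mu_{01}$.

Each pair of codewords contributes at most $e^{-N(J-\gamma/2)}$ to $p^N(E)$. There are at most $4e^{N(J-\gamma)}$ pairs, so $p^N(E)\le4e^{-N\gamma/2}$.

On input $(1,1)$, averaged over the lists, the two strings sent are independent and uniform. Then $\log\big(W^N(y\mid a,b)/p^N(y)\big)$ is a sum of $N$ independent bounded variables with mean $J$. Hoeffding's inequality gives $\mathbb E\,\mu_{11}(E^c)\le e^{-\Omega(N)}$.

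Fix lists for which $d_{\mathrm{TV}}(\mu_{10},p^N)+d_{\mathrm{TV}}(\mu_{01},p^N)+\mu_{11}(E^c)$ is at most its expectation. The decoder then errs with probability $e^{-\Omega(N)}$ on each input. The three inputs whose AND is $0$ have $e^{-\Omega(N)}$-close transcripts. Apply Lemma 3.3(a). ∎

### 4.2 Addition

Let $\mathrm{SUM}_q$ return the sum of its users' inputs in $\mathbb Z_q$.

**Claim 4.3.** *Two-user $\mathrm{SUM}_q$ is $\eta$-realized with $\mathrm{poly}(q,\log\frac1\eta)$ calls to $W$.*

*Proof.* Alice takes a sharing $a_1,\dots,a_k$ of her input $a$, and Bob takes a sharing $b_1,\dots,b_k$ of $b$. For every $j$ and every $(u,v)\in\mathbb Z_q^2$ with $u+v\ne0$, they call AND on $\mathbb 1[a_j=u]$ and $\mathbb 1[b_j=v]$.

First suppose that the ANDs are ideal. The outputs for index $j$ reveal $(a_j,b_j)$ if $a_j+b_j\neq0$, and are all zero otherwise. In either case they determine $a_j+b_j$, so the decoder recovers $a+b$.

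Except with probability at most $(1-1/q)^{k-1}$, some index has $a_j+b_j=0$. Add $(t,-t)$ to the pair at the first such index. This is a bijection from such sharings of $(a,b)$ to such sharings of $(a+t,b-t)$, and it preserves the transcript. Inputs with equal sums thus have $(1-1/q)^{k-1}$-close transcripts.

Take $k=O(q\log\frac1\eta)$ and substitute Claim 4.2 to obtain a weak $\eta/3$-realization. Its decoder errs with probability at most $\eta/3$, and equal sums give $2\eta/3$-close transcripts. For $T\ne\emptyset$, the sum and $x_T$ determine $x$, so the condition of Lemma 3.3(a) holds trivially. ∎

**Claim 4.4.** *The $n$-user $\mathrm{SUM}_q$ is $0$-realized with $\binom n2$ calls to two-user $\mathrm{SUM}_q$.*

*Proof.* User $i$ takes a sharing $(s_{ij})_{j\ne i}$ of $x_i$. Each pair of users reveals $s_{ij}+s_{ji}$, and the decoder adds these values.

Suppose $x,x'$ agree on $T$ and have the same sum. We can pass from $x$ to $x'$ by moves that add $t$ to $x_i$ and subtract $t$ from $x_j$, with $i,j$ honest. The bijection $(s_{ij},s_{ji})\mapsto(s_{ij}+t,s_{ji}-t)$ shows that each move preserves the law of the view. ∎

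### 4.3 The Shuffler

*Proof of Theorem 2.1.* We encode the messages by power sums, as in [BB89]. Let $M=nm$, take a prime $q\in(M,2M]$, and identify the possible messages with distinct elements of $\mathbb F_{q^\ell}$. With $M\ell$ calls to $\mathrm{SUM}_q$, the users reveal $\sum_w w^j$ for $j=1,\dots,M$, where $w$ ranges over all their messages.

These sums are a function of the multiset of messages. Conversely, since $q>M$, Newton's identities recover $\prod_w(Z-w)$ from them, and hence the multiset. This protocol therefore $0$-realizes the shuffler. Substitute Claims 4.4 and 4.3 using Lemma 3.3(b). ∎

**Deviating Users.** The symbols that an honest user $i$ feeds into calls shared with $j\in T$ are a randomized function of the shares $s_{ij}$. So the view under any deviation can be generated from those shares and the outputs of calls between honest users. A passive coalition recovers the same information unless a decoder errs. Deviating therefore reveals nothing more, up to the error terms.

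## 5 A Protocol for Arbitrary Mechanisms

This section proves Theorem 2.2. Arithmetic is over $\mathbb F_2$. We begin with the familiar "embedded OR" of [Kil91].

**Claim 5.1.** *One call to a deterministic primitive of type C $0$-realizes AND.*

*Proof.* View a $0/1$ matrix $W_{I,y}$ that is not block rank one as a bipartite graph. Some connected component is not complete bipartite. Take a shortest path between a nonadjacent row and column of this component, and call its first four vertices $a_1,b_0,a_0,b_1$. Then $W(a_u,b_v)=y$ unless $u=v=1$, in which case the output is a fixed $y'\neq y$. ∎

Section 4 also gives us $\mathrm{SUM}_2$. Our goal is the masked product
$$\mathrm{MUL}_k\big((x_1,u_1),\dots,(x_k,u_k)\big)=x_1\cdots x_k+u_1+\dots+u_k$$
for $k=2$ and $k=3$. The next claim explains why.

**Claim 5.2.** *Let $F$ be a list of polynomials in bits that individual users compute from their inputs. Suppose each monomial involves at most $k$ users. Then $F$ is $0$-realized with one call to some $\mathrm{MUL}_j$, $j\le k$, per monomial and one call to $\mathrm{SUM}_2$ per polynomial.*

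*Proof.* For each monomial, every participating user multiplies its own factors and feeds the product to $\mathrm{MUL}_j$ with a fresh uniform mask. Here $\mathrm{MUL}_1$ is an ordinary message. For each polynomial, the users reveal the total of the masks with $\mathrm{SUM}_2$. Adding the outputs gives its value.

Fix a coalition's inputs and coins. The products with an honest participant have independent uniform outputs, and the other products have fixed outputs. The outputs of $\mathrm{SUM}_2$ are determined by these and $F(x)$. Apply Lemma 3.3(a). ∎

In particular, $\mathrm{MUL}_2$ and $\mathrm{SUM}_2$ give every two-user function, since each output bit can be written as $g(a,b)=\sum_{a^*}\mathbb 1[a=a^*]\,g(a^*,b)$.

### 5.1 Products of Two Bits

Our basic step protects Alice perfectly and protects Bob with probability $1/4$. Bob amplifies his protection by sharing his input, a standard device [CK88].

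> **Algorithm 2: $\mathrm{MUL}_2$.** Alice holds $(a,u)$ and Bob holds $(b,v)$.
> 1. Bob takes a sharing $c_1,\dots,c_\kappa$ of $b$ and uniform bits $m_1,\dots,m_\kappa$.
> 2. For each $j$, Alice takes uniform bits $\alpha^0_j,\alpha^1_j$ and publishes $d_j=a+\alpha_j^0+\alpha_j^1$.
> 3. For each $j$, four calls to AND reveal
> $$\alpha^0_j(1+c_j),\qquad\alpha^1_jc_j,\qquad(1+d_j)m_j,\qquad d_j(m_j+c_j).$$
> 4. Alice publishes $u+\sum_j\alpha_j^0$ and Bob publishes $v+\sum_jm_j$.
> 5. The decoder adds all bits from Steps 3 and 4.

**Claim 5.3.** *Algorithm 2 realizes $\mathrm{MUL}_2$ with error at most $7(3/4)^\kappa$.*

*Proof.* The four outputs for index $j$ add up to $\alpha_j^0+m_j+ac_j$. So the decoder always returns $z=ab+u+v$. We check Lemma 3.3(a) for each proper coalition.

*Bob colludes.* Fix his coins. The bits $\alpha_j^{c_j}$ and $d_j$, over all $j$, are independent and uniform for either value of $a$. They determine Step 3. Alice's last message is then determined by $z$. So the view's law depends only on $(b,v,z)$.

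*Alice colludes.* Fix her coins. Except with probability $(3/4)^\kappa$, some $j^*$ has $\alpha^0_{j^*}=\alpha^1_{j^*}=0$. Step 3 is then determined by $(c_j)_{j\ne j^*}$ and $(m_j+d_jc_j)_{j\le\kappa}$. These bits are jointly uniform for either value of $b$. Bob's last message is determined by $z$.

*Neither colludes.* The transcript is part of both views above. So changing one user's input while preserving $z$ moves its law by at most $(3/4)^\kappa$. It suffices to show that such changes connect the eight inputs $(a,u,b,v)$ with output $z$. Bob can move to $b=0$ by adjusting $v$, and then Alice can move to $a=0$. The two inputs with $a=b=0$ are joined by
$$(0,u,0,v)\to(0,u,1,v)\to(1,u{+}1,1,v)\to(1,u{+}1,0,v{+}1)\to(0,u{+}1,0,v{+}1).\qquad∎$$

### 5.2 Conditional Disclosure

The main step lets a value computed from two users' inputs control what a third user reveals, although the third user never sees that value. Let $\varphi(b,c)$ be a nonconstant predicate. Alice holds a bit $s$, Bob holds $b$, and Carol holds $c$. Define
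$$\mathrm{DISC}_\varphi(s,b,c)=\big(\varphi(b,c),\ \varphi(b,c)\,s\big).$$

Alice splits her secret into pieces, each assigned to a forbidden pair $(b^*,c^*)$. She offers each piece along two routes, and a route needs both Bob and Carol to open it. A user whose input matches the forbidden pair opens just one route. If at most one user matches, they have an open route in common. If both match, they miss each other half the time.

> **Algorithm 3: $\mathrm{DISC}_\varphi$.** Alice takes a sharing $(s_\lambda)$ of $s$, indexed by $\lambda\in\varphi^{-1}(0)\times[\kappa]$. For each $\lambda=((b^*,c^*),t)$, the users do the following with fresh coins.
> 1. For each route $j\in\{0,1\}$, Alice takes a sharing $s_\lambda=s_j^B+s_j^C$.
> 2. Bob takes uniform bits $j^B,m^B_0,m^B_1$. He *opens* route $j$ if $b\ne b^*$ or $j=j^B$. Carol does likewise, with $c^*,j^C,m_0^C,m_1^C$.
> 3. For each $j$, Alice and Bob reveal $o^B_j=\mathbb 1[\text{Bob opens }j]\,s_j^B+m_j^B$. Alice and Carol reveal the analogous $o_j^C$.
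> 4. Bob and Carol reveal $\bot$ if $\varphi(b,c)=0$. Otherwise they reveal $(h,m^B_h,m^C_h)$, where
> $$h=\begin{cases}j^B&\text{if }b=b^*,\\ j^C&\text{if }c=c^*,\\ j^B+j^C&\text{otherwise.}\end{cases}$$

Each disclosure in Steps 3 and 4 is one call to a two-user function. The first two cases for $h$ cannot both occur when $\varphi(b,c)=1$.

**Claim 5.4.** *Algorithm 3 realizes $\mathrm{DISC}_\varphi$ with error at most $2^{-\kappa}$.*

*Proof.* Step 4 reveals $\varphi(b,c)$. If it is $1$, both users open route $h$, so $s_\lambda=o_h^B+m_h^B+o_h^C+m_h^C$. The decoder thus recovers $s$. Now compare two inputs that agree on $T$ and have the same output.

*Suppose $\varphi=1$.* The two inputs have the same $s$, so we may add Alice to $T$. If Bob and Carol are both in $T$, the inputs are equal. Otherwise fix the coins of $T$. The outputs for different $\lambda$ are then independent, so consider one $\lambda$.

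If Carol is in $T$ and $c=c^*$, then $h=j^C$. If Bob is in $T$ and $b=b^*$, then $h=j^B$. In every other case $h$ includes an honest user's uniform bit, and so it is uniform. Hence the law of $h$ is the same for the two inputs.

Now condition also on $j^B$ and $j^C$. If Bob is honest, then $m_h^B$ and $o^B_{1+h}$ are fresh uniform bits and $o_h^B=s_h^B+m_h^B$, regardless of $b$. If Bob is in $T$, these three bits are determined by $h$ and the coalition's data. The same holds for Carol. The two views are identically distributed.

*Suppose $\varphi=0$.* No mask is revealed. So the outputs $o^B_j$ are fresh uniform bits if Bob is honest, and likewise for Carol. Consider the remaining outputs.

If Alice is in $T$, they are functions of the coalition's data. If Alice is honest and at most one of Bob and Carol is in $T$, they involve only one share from each sharing in Step 1. Those shares are independent and uniform.

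Finally let $T=\{\text{Bob},\text{Carol}\}$, and fix their coins. Except with probability $2^{-\kappa}$, some $\lambda=((b,c),t)$ has $j^B\ne j^C$. The outputs for this $\lambda$ involve one share from each of two independent sharings, so they are independent of $s_\lambda$. The other pieces of $s$ are jointly uniform. The view is then independent of $s$. ∎

### 5.3 Products of Three Bits

**Claim 5.5.** *$\mathrm{MUL}_3$ is $0$-realized by two conditional disclosures and one quadratic polynomial.*

*Proof.* Alice, Bob and Carol hold $(x_1,u_1)$, $(x_2,u_2)$ and $(x_3,u_3)$. They take uniform bits $r_1$, $r_2$ and $r_3$, respectively. The bit
$$d=x_2x_3+r_2+r_3$$
is a predicate of Bob's and Carol's data. Call $\mathrm{DISC}_{1+d}$ with secret $r_1$, and $\mathrm{DISC}_d$ with secret $r_1+x_1$. Together they reveal exactly $d$ and $w=r_1+dx_1$. Also reveal
$$w'=r_1+x_1r_2+x_1r_3+u_1+u_2+u_3.$$
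Then $w+w'=x_1x_2x_3+u_1+u_2+u_3$.

Fix a coalition's inputs and coins. The bit $d$ is uniform if Bob or Carol is honest, and is fixed otherwise. Given $d$, the bit $w$ is uniform if Alice is honest, and is fixed otherwise. Finally, $w'$ is determined by $w$ and the output. ∎

### 5.4 General Mechanisms

We use the following result of Ishai and Kushilevitz.

**Theorem 5.6 ([IK02]).** *Let $f$ be computed by Boolean formulas of total size $s$. There is a list $\hat f(x,r)$ of polynomials over $\mathbb F_2$, of degree at most three and total size $\mathrm{poly}(s)$, with the following property. For uniform $r$, the law of $\hat f(x,r)$ depends only on $f(x)$, and different values of $f(x)$ give disjoint supports.*

*Proof of Theorem 2.2.* Round the probabilities of $F$ to dyadic rationals, at a cost of at most $\eta/2$ in statistical distance. By Lemma 3.3(c), it then suffices to realize a deterministic function $f$.

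By Lemma 3.3(a), one call to the randomized map $x\mapsto\hat f(x,r)$ $0$-realizes $f$. Use Lemma 3.3(c) again to replace $r$ by a sum of the users' coins, which preserves the degree. Claim 5.2 reduces the result to $\mathrm{SUM}_2$, $\mathrm{MUL}_2$ and $\mathrm{MUL}_3$.

Section 4 and Claims 5.1–5.5 realize each of these with error $\eta'$ using $\mathrm{poly}(n,\log\frac1{\eta'})$ calls to $W$. Here we use that the predicates in Claim 5.5 have domains of constant size. Take $\eta'=\eta/\mathrm{poly}(n,s)$ and compose. ∎

*Proof of Corollary 2.3.* Apply Theorem 2.2 to the primitive AND. Replace each call by the weak realization of Claim 4.2, using Lemma 3.3(b). ∎

**Why Determinism Is Needed.** The primitive that returns $a+b$, flipped with probability $1/4$, has type C. It cannot realize two-user AND in one round with small error. Indeed, suppose Bob holds $0$. He can subtract his symbols from the outputs of the shared calls and then replay his part with input $1$. Decoding the resulting transcript gives him Alice's bit. We leave open which randomized primitives emulate a curator in one round, and which primitives do so against deviating users.

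## 6 Lower Bounds for Types L and S

Both negative results follow from a product structure in the transcript.

### 6.1 Transcripts Factor

**Lemma 6.1.**

1. *In a protocol over primitives of type L, $\Pr[\tau\mid x]=\prod_i g_i(\tau,x_i)$ for some nonnegative functions $g_i$.*
2. *Consider a protocol over primitives of types L and S, and let $G\subseteq[n]$. There is a random variable $\tau^+$ that determines $\tau$, is a function of $V_G$, is also a function of $V_{G^c}$, and satisfies*
$$\Pr[\tau^+\mid x]=g(\tau^+,x_G)\,g'(\tau^+,x_{G^c})$$
*for some nonnegative $g,g'$.*

*Proof.* (1) Let $W$ have type L, and fix $y$ and $a^*$ with $W(y\mid a^*)>0$. The rank condition for the split $\{t\}$ gives
$$W(y\mid a)=\frac{W(y\mid a_t,a^*_{-t})}{W(y\mid a^*)}\,W(y\mid a_t^*,a_{-t}).$$
Applying this to each port in turn writes $W(y\mid a)$ as a product of nonnegative one-port factors.

A fixed transcript determines the sequence of calls. The symbols fed by user $i$ are then functions of $(x_i,r_i)$. So $\Pr[\tau\mid x,r]$ is a product with one factor per user. Average over the independent coins $r_i$.

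(2) Consider a call with ports held by both $G$ and $G^c$. Append to its output $y$ the name of the block of the likelihood matrix that contains the actual input. Either side can compute this block from $y$ and its own symbols. The probability of a given output and block is a function of the row times a function of the column. A call within one side depends only on that side. Multiply over the calls and average over the coins as before. ∎

### 6.2 Applications of Lemma 6.1

**Claim 6.2.** *Let $\tau$ be the output of an $(\varepsilon,\delta)$-private mechanism on a uniform $x\in\{\pm1\}^n$. Put $v_i=\mathrm{Var}(x_i\mid x_{-i},\tau)$ and $c=e^{-\varepsilon}/2$. Then $\Pr[v_i<c]\le3\delta$.*

*Proof.* Fix $x_{-i}$, and let $P_+,P_-$ be the two laws of $\tau$. Let $B=\{\tau:P_+(\tau)>2e^\varepsilon P_-(\tau)\}$. Privacy gives $P_+(B)\le P_+(B)/2+\delta$. Hence $P_+(B)\le2\delta$ and $P_-(B)\le\delta$.

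The same holds with the signs exchanged. So, except with probability $3\delta$, the posterior odds $L\ge1$ of the likelier sign are at most $2e^\varepsilon$. In that case $v_i=4L/(1+L)^2\ge1/L\ge c$. ∎

#### 6.2.1 Sums of Bits

*Proof of Theorem 2.4(1).* Take uniform inputs and write them as signs. By Lemma 6.1(1) they are independent given $\tau$. Therefore
$$\mathbb E\,\mathrm{Var}\Big(\sum_ix_i\,\Big|\,\tau\Big)=\sum_i\mathbb E\,v_i\ge(1-3\delta)cn.$$
No estimator has smaller mean squared error. Passing from signs to bits divides the bound by four. ∎

#### 6.2.2 Distinct Elements

We reduce to a two-party inner product, the problem studied by McGregor et al. [MMP+10].

*Proof of Theorem 2.5.* Let $n=2m$ and identify the universe with $[m]\times\{\pm1\}$. Draw uniform $\xi,\zeta\in\{\pm1\}^m$. Give $(i,\xi_i)$ to user $i$ and $(i,\zeta_i)$ to user $m+i$. The number of distinct elements is $(3m-\langle\xi,\zeta\rangle)/2$.

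Apply Lemma 6.1(2) with $G=[m]$. Since $\tau^+$ is a function of each half's view, it is $(\varepsilon,\delta)$-private for every user. Given $\tau^+$, the vectors $\xi$ and $\zeta$ are independent. Let $\mu,\mu'$ be their conditional means and $\Sigma,\Sigma'$ their conditional covariances. Then
$$\mathrm{Var}(\langle\xi,\zeta\rangle\mid\tau^+)=\mathrm{tr}(\Sigma\Sigma')+\mu^\top\Sigma'\mu+\mu'^\top\Sigma\mu'\ge\mathrm{tr}(\Sigma\Sigma').$$

Define $v_i$ as in Claim 6.2, for the $n$ signs $(\xi,\zeta)$ and the output $\tau^+$. Call user $i$ *bad* for $\tau^+$ if $\mathbb E[v_i\mid\tau^+]<c/2$. This requires $\Pr[v_i<c\mid\tau^+]>1/2$, so it has probability at most $6\delta$. By Markov's inequality, more than $m/8$ users are bad with probability at most $96\delta<1/2$. Fix a value of $\tau^+$ with at most $m/8$ bad users.

Let $i\le m$ be a user who is not bad, and let $w\in\mathbb R^m$. Conditioning on all the other signs gives
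$$w^\top\Sigma w\ge w_i^2\,\mathbb E[v_i\mid\tau^+]\ge cw_i^2/2.$$
Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue below $c/16$. Take $w=Pe_i$, for which $w_i=\|w\|^2=P_{ii}$. We obtain $cP_{ii}^2/2\le cP_{ii}/16$, so $P_{ii}\le1/8$. For bad users we use $P_{ii}\le1$. Hence $\mathrm{tr}\,P\le m/4$.

The projection $P'$ defined from $\Sigma'$ satisfies the same bound. Since $\Sigma\succeq\frac c{16}(\mathrm{Id}-P)$ and $\Sigma'\succeq\frac c{16}(\mathrm{Id}-P')$,
$$\mathrm{tr}(\Sigma\Sigma')\ge\Big(\frac c{16}\Big)^2\big(m-\mathrm{tr}\,P-\mathrm{tr}\,P'\big)\ge\Big(\frac c{16}\Big)^2\frac m2.$$
This holds with probability at least $1/2$, which proves the theorem. ∎

#### 6.2.3 Matching Upper Bounds

We now verify the upper bounds in Table 1. Randomized response gives the one for type L. The discrete Laplace mechanism and Theorem 2.2 give those for type C. For type S we run known protocols over $\mathrm{SUM}_q$.

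For sums, the discrete Laplace law is infinitely divisible (see [BBGN20]). Each user adds noise such that any $n/2$ users together contribute one discrete Laplace variable. Summing modulo $q>2n$ and returning the nearest value in $\{0,\dots,n\}$ gives error $O(1)$.

For distinct elements we follow [BCJM21]. For each element $j$, the users reveal a parity $z_j$. A user who holds $j$ contributes a uniform bit. Any other user contributes a bit $e$ with $\mathbb E(-1)^e=3^{-2/n}$. The honest users' parity has bias between $0$ and $1/3$, and one user affects two parities. The privacy loss is thus at most $\log(9/4)<1$. The estimate $n-9\sum_j(-1)^{z_j}$ is unbiased and has variance at most $81n$.

In each case we clip the estimate to $[0,n]$ and take total realization error at most $\min\{\delta/4,n^{-2}\}$.

### 6.3 From Type L to the Local Model

We prove Theorem 2.4(2) by learning a distribution $H$ that the protocol cannot distinguish from $Q$. The use of multiplicative weights follows [HR10, Fel17]. The reduction to a single user is in the spirit of [BGM+16].

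Let $\mu_Q$ be the law of the transcript on $Q^n$. For a distribution $H$, let $\mu_{i,x}$ be its law when user $i$ holds $x$ and the other inputs are drawn from $H$. For $\tau$ in the support of $\mu_H$, define the query
$$\phi_{i,\tau}(x)=\min\{\mu_{i,x}(\tau)/\mu_H(\tau),\,3\}.$$
Write $\phi(Q)$ for the mean of $\phi$ under $Q$, and likewise $g_i(\tau,Q)$.

**Claim 6.3.** *For uniform $i\in[n]$ and $\tau\sim\mu_H$,*
$$d_{\mathrm{TV}}(\mu_H,\mu_Q)\le n\big(\delta+\mathbb E\,|\phi_{i,\tau}(H)-\phi_{i,\tau}(Q)|\big).$$

*Proof.* By Lemma 6.1(1), $\mu_Q(\tau)/\mu_H(\tau)=\prod_iL_i$, where
$$L_i=\frac{g_i(\tau,Q)}{g_i(\tau,H)}=\mathbb E_{x\sim Q}\frac{\mu_{i,x}(\tau)}{\mu_H(\tau)}\ge\phi_{i,\tau}(Q).$$
It follows that
$$d_{\mathrm{TV}}(\mu_H,\mu_Q)=\mathbb E_\tau\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_\tau(1-L_i)_+.$$
Because $\phi_{i,\tau}(H)\le1$,
$$(1-L_i)_+\le1-\phi_{i,\tau}(H)+|\phi_{i,\tau}(H)-\phi_{i,\tau}(Q)|.$$
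Privacy gives $\mu_{i,x}(E)\le3\mu_H(E)+\delta$ for every event $E$. So for every $x$,
$$\mathbb E_\tau\,\phi_{i,\tau}(x)=\sum_\tau\min\{\mu_{i,x}(\tau),3\mu_H(\tau)\}\ge1-\delta.$$
Average this over $x\sim H$ and combine the bounds. ∎

*Proof of Theorem 2.4(2).* Set
$$\theta=\frac{\beta}{24n},\qquad R=1+\Big\lfloor\frac{5\log|\mathcal X|}{\theta^2}\Big\rfloor,\qquad K=\Big\lceil\frac{\log(4R/\beta)}\theta\Big\rceil.$$
Start with the uniform distribution $H$, and repeat the following at most $R$ times.

1. Sample $K$ independent queries $\phi_{i,\tau}$ as in Claim 6.3. This uses no data.
2. Estimate each $\phi(Q)$ to within $\theta$ by randomized response on fresh users.
3. If every estimate is within $2\theta$ of $\phi(H)$, output a sample from $\mu_H$ and stop.
4. Otherwise take a query that fails this test. Set $\psi=\phi/3$ if its estimate exceeds $\phi(H)$, and $\psi=-\phi/3$ if not. Replace $H$ by the distribution proportional to $He^{\theta\psi}$.

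Each user answers one query, so the protocol is $(\varepsilon,0)$-locally private. With $O(\log(RK/\beta)/(\varepsilon\theta)^2)$ users per query, all estimates are accurate except with probability $\beta/4$.

When they are accurate, every update has $\psi(Q)-\psi(H)>\theta/3$. The range of $\psi$ has length at most one. By Hoeffding's lemma, the update decreases $\mathrm{KL}(Q\|H)$ by
$$\theta\psi(Q)-\log\mathbb E_He^{\theta\psi}\ge\theta^2/3-\theta^2/8>\theta^2/5.$$
The divergence starts at no more than $\log|\mathcal X|$, so the protocol stops within $R$ rounds.

When it stops, all $K$ queries satisfy $|\phi(H)-\phi(Q)|\le3\theta$. Call $H$ *far* if a random query violates this bound with probability greater than $\theta$. The probability that some far $H$ draws no violating query is at most $R(1-\theta)^K\le\beta/4$.

If the final $H$ is not far, then $\mathbb E|\phi(H)-\phi(Q)|\le6\theta$. Claim 6.3 then gives $d_{\mathrm{TV}}(\mu_H,\mu_Q)\le n\delta+6n\theta\le\beta/2$. Adding the two failure probabilities completes the proof. ∎

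## References

- [ABT18] B. Applebaum, Z. Brakerski, R. Tsabary. Perfect secure computation in two rounds. TCC 2018.
- [AC93] R. Ahlswede, I. Csiszár. Common randomness in information theory and cryptography, I. IEEE Trans. Inf. Theory, 1993.
- [AIKP22] B. Applebaum, Y. Ishai, O. Karni, A. Patra. Quadratic multiparty randomized encodings beyond honest majority and their applications. CRYPTO 2022.
- [BB89] J. Bos, B. den Boer. Detection of disrupters in the DC protocol. EUROCRYPT 1989.
- [BBGN20] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.
- [BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
- [BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
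- [BHNS20] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
- [Bit+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.
- [CK88] C. Crépeau, J. Kilian. Achieving oblivious transfer using weakened security assumptions. FOCS 1988.
- [CSS12] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
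- [EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. SODA 2019.
- [Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- [GKLX22] S. D. Gordon, J. Katz, M. Liang, J. Xu. Spreading the privacy blanket. ACNS 2022.
- [GKM+23] B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733.
- [HIKR23] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
- [IK02] Y. Ishai, E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. ICALP 2002.
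- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- [Kil91] J. Kilian. A general completeness theorem for two-party games. STOC 1991.
- [Kil00] J. Kilian. More general completeness theorems for secure two-party computation. STOC 2000.
- [Mau93] U. Maurer. Secret key agreement by public discussion from common information. IEEE Trans. Inf. Theory, 1993.
- [MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [Ste98] Y. Steinberg. Resolvability theory for the multiple-access channel. IEEE Trans. Inf. Theory, 1998.
- [Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## A Proof of Lemma 3.3

**(a)** Given $(x_T,z)$, the simulator picks a fixed input $x'$ with $x'_T=x_T$ and $F(x')=z$, and samples $V_T(x')$. Replacing $D(\tau)$ by $F(x)$ costs $\eta_1$. Replacing $V_T(x)$ by $V_T(x')$ costs $\eta_2$.

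**(b)** Fix the inputs and all coins of the outer protocol. This fixes the inputs of every call, and the $t$ inner executions are independent. For each inner execution, replace its decoded output and view by an ideal output and a simulated view. The inner coalition consists of the ports held by $T$. The total cost is at most $t\eta'$.

These simulators need only the ideal outputs and the symbols fed by $T$, all of which the old view determines. This proves the first statement. For the second, apply the old decoder to the decoded outputs, and run the old simulator followed by the inner ones.

**(c)** If some user is honest, then $\bigoplus_ir_i$ is uniform and independent of $r_T$. The simulator outputs $z$, $x_T$ and fresh uniform coins. If $T=[n]$, it knows $x$ and samples the coins conditioned on the output $z$.

**(d)** Post-processing preserves privacy. Passing to a nearby distribution costs $\eta$ on the left of the privacy inequality and $e^\varepsilon\eta$ on the right. ∎

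## B Proof of Lemma 4.1

Let $V$ be the channel and $I_0=I(\mathbf a;\mathbf y)$. Discard outputs of probability zero, and put $\ell(a,y)=V^N(y\mid a)/p^N(y)$. For each $y$, the mean of $\ell(a,y)$ over uniform $a$ is one.

Write $\ell=\ell_1+\ell_2$, where $\ell_1=\ell\cdot\mathbb 1[\ell\le e^{N(I_0+\gamma/2)}]$. Let $D_1(y)$ and $D_2(y)$ be the averages of $\ell_1(\cdot,y)$ and $\ell_2(\cdot,y)$ over the $K$ strings. Then $\mu(y)/p^N(y)=D_1(y)+D_2(y)$, and this has expectation one. By independence,
$$\mathrm{Var}\,D_1(y)\le e^{N(I_0+\gamma/2)}/K\le e^{-N\gamma/2}.$$
Consequently,
$$\mathbb E\,\big|\mu(y)/p^N(y)-1\big|\le e^{-N\gamma/4}+2\,\mathbb E\,D_2(y).$$

Average over $y\sim p^N$. The left side becomes $2\,\mathbb E\,d_{\mathrm{TV}}(\mu,p^N)$. The average of $\mathbb E\,D_2(y)$ is the probability that $\log\ell(a,y)>N(I_0+\gamma/2)$ when $a$ is uniform and $y\sim V^N(a)$. Under that law, $\log\ell$ is a sum of $N$ independent bounded variables with mean $I_0$. Hoeffding's inequality bounds the probability by $e^{-\Omega(N)}$. ∎
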